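\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\vskip5pt\noindent\textbf{#1}}

\title{Unique Implementation by Population Feedback in\\ Stackelberg Mean Field Games with Quadratic Effort Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

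\begin{document}
\maketitle

\begin{abstract}
In a Stackelberg mean field game, a policy of the principal is often called admissible only if it leaves the population with exactly one Nash equilibrium. We determine which outcomes become admissible when the policy may depend on the current population distribution. The agents move on a torus with additive noise, start from a continuous positive density, pay a quadratic effort cost, and have Lipschitz interactions. The principal pays a piece rate with values in an open convex set. We assume neither monotonicity nor a short horizon. The equilibria of all policies together form an open set, and each of its connected components has a Leray--Schauder degree. We prove that an equilibrium can be made unique if and only if every other component has degree zero. A memoryless feedback on finitely many Fourier moments then suffices, and it leaves the equilibrium payments unchanged. Rules that depend continuously on the entire past and future of the population can do no better. We deduce the principal's value and, when the unregulated game has finitely many equilibria, all of index $\pm1$, the exact threshold for the cap on the piece rate. The construction is not quantitative.
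\end{abstract}

{\small\noindent\textbf{AMS subject classifications.} 49N80, 91A16, 91A65, 47H11.}

\section{Introduction.}

A regulator who announces a policy to a large population would like to know what the population will do. If the interactions are not monotone, one policy can be followed by several Nash equilibria, and nothing singles out the one she had in mind. In their study of Stackelberg mean field games (MFGs), Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} avoid this difficulty by calling a policy \emph{admissible} only when its equilibrium is unique. They name equilibrium selection by the principal as a direction for future work.

The policies in~\cite{DL} are functions $\lambda(t,x)$ of time and of the individual state, and a footnote mentions that policies $\lambda(t,x,\mu)$ depending on the population distribution could also be allowed. At first sight this adds nothing. Without common noise the equilibrium flow $(\mu_t)_t$ is deterministic, and substituting it into $\lambda$ gives a function of $(t,x)$ that supports the same equilibrium at the same cost. However, the substitution does not preserve admissibility. The values of $\lambda$ at distributions that never occur may be what excludes the other equilibria.

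In this paper, we ask \emph{which outcomes become admissible once the policy can read the current distribution}. The question is most delicate when the instrument is capped, so that the principal cannot overpower an unwanted equilibrium. For the model of Section~\ref{sec:model}, we show that the only obstruction is topological.

\subsection{Literature review.}

\subsubsection{Stackelberg mean field games and multiple equilibria.}

Uniqueness in MFGs is usually obtained from monotonicity~\cite{LL} or from a short horizon, and it fails in simple examples~\cite{BF}. Models with a principal either let her pick the equilibrium she prefers~\cite{EMP} or restrict her to policies with a single equilibrium~\cite{ACDL,DL}. In~\cite{LD}, uniqueness is verified for an epidemic model under a short horizon condition. Distribution-dependent incentives that turn a social optimum into an equilibrium are designed in~\cite{CDDL}, and incentives that steer learning agents are studied in~\cite{WHH}. Selection without a principal has been analyzed for special classes of games, see for instance~\cite{DFT,Graber}. We are not aware of an earlier characterization of the MFG equilibria that a constrained principal can make unique.

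\subsubsection{Unique implementation and index theory.}

The use of off-path policy to remove equilibria comes from macroeconomics, see Bassetto~\cite{Bassetto} and Atkeson, Chari and Kehoe~\cite{ACK}. The policies of~\cite{ACK} depend on the history and switch regime after a deviation. Loisel~\cite{Loisel} studies local uniqueness in linearized models when the policymaker's observations are limited.

The closest mathematical result is due to Govindan, Laraki and Pahl~\cite{GLP}: an isolated equilibrium of a finite game can be made unique by adding inferior replies if and only if its index is $+1$. They remove the other fixed points with Hopf's extension theorem and then build payoff bonuses that depend on the whole strategy profile. Our Proposition~\ref{prop:global} adapts this idea. Our instrument, however, is confined to a prescribed set and sees only the present state of a dynamic game. The answer is also different, since the index of the target plays no role.

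\subsubsection{Analytical tools.}

Our parametrization of all equilibria by a single vector space is in the spirit of the structure theorem of Kohlberg and Mertens~\cite{KM}. Our local feedback is a form of the low-mode nudging used in data assimilation~\cite{AOT}. We also need a unique continuation property, which we prove by a Carleman estimate. Such estimates were applied to MFG systems by Klibanov and coauthors, see~\cite{KLL}.

\subsection{Contributions and paper structure.}

All results concern the model of Section~\ref{sec:model}, with a periodic state, a quadratic effort cost and a piece rate as the instrument. Our first contribution is a necessary and sufficient condition for an equilibrium to be the unique equilibrium of some feedback policy. The second is that memoryless feedback is as powerful for this purpose as rules with perfect memory and foresight. The proof adds a small high-frequency ripple to the piece rate. Because the agents anticipate the ripple, it reveals the continuation of the game to the principal in advance. Because it leaves an imprint on the population density, it also serves as her memory. The third contribution consists of formulas for the principal's value and, under a finiteness assumption, for the cap that she needs.

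Section~\ref{sec:model} presents the model and the degree of a branch of equilibria. Section~\ref{sec:main} states the main results and derives them from four propositions, which are proved in Appendix~\ref{sec:app}. Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:concl} concludes.

\section{Model.}\label{sec:model}

\subsection{Preliminaries and notation.}

Fix $T>0$ and $m\ge1$. Let $\TT^m=(\RR/2\pi\mathbb Z)^m$, with Lebesgue measure normalized to one, and let $Q=[0,T]\times\TT^m$. The compact space $\cP$ of probability measures on $\TT^m$ carries the Wasserstein distance $W_1$. We identify a measure with its density. The \emph{Fourier moments} of $\mu$ are the numbers $\int\cos(j\cdot x)d\mu$ and $\int\sin(j\cdot x)d\mu$, $j\in\mathbb Z^m$. We write $P_t=e^{t\Delta/2}$, and $\|\cdot\|_p$ for the norm of $L^p(\TT^m)$. Parabolic equations are understood in Duhamel form.

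Let $\BB=C(Q;\RR^m)$ with the supremum norm $\|\cdot\|$, and let $\BB_A=C(Q;A)$ for $A\subset\RR^m$. We also use the weaker norm
\[
\|v\|_*=\Big(\int_0^T\|v_t\|_\infty^4\,dt\Big)^{1/4}.
\]
Topological notions refer to $\|\cdot\|$ unless they are marked with $*$.

A map is \emph{completely continuous} if it is continuous and sends bounded sets to relatively compact sets. Suppose that $\Psi-I:\BB\to\BB$ is completely continuous, that $U$ is open, and that $U\cap\Psi^{-1}(\lambda)$ is compact. Then the Leray--Schauder degree $\deg(\Psi,U,\lambda)$ is defined~\cite{GD}. It is additive in $U$ and vanishes if $U$ contains no solution. It is invariant under completely continuous homotopies whose solution set in $[0,1]\times U$ is compact. The \emph{index} of an isolated solution is the degree on a small ball around it.

\subsection{The Stackelberg mean field game with feedback policies.}

The data are a drift $b:Q\times\cP\to\RR^m$, costs $f:Q\times\cP\to\RR$ and $g:\TT^m\times\cP\to\RR$, an initial law $\mu_0$, and the set $\Lambda\subset\RR^m$ of actions of the principal. The following is assumed throughout.

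\begin{assumption}\label{ass}
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item The functions $b,f,g,\nabla_xg$ are continuous and uniformly Lipschitz in $\mu$, and $b$ is uniformly Lipschitz in $x$.
\item The law $\mu_0$ has a continuous positive density.
\item The set $\Lambda$ is nonempty, open and convex.
\end{enumerate}
\end{assumption}

A \emph{feedback policy} is a continuous function $\lambda:Q\times\cP\to\Lambda$. It is \emph{blind} if it does not depend on $\mu$, so that blind policies form the open convex set $\BB_\Lambda$. A function of $(t,x,\mu)$, or of $\mu$ alone, is \emph{cylindrical} if it is a continuous function of $(t,x)$ and of finitely many Fourier moments of $\mu$, uniformly Lipschitz in these moments.

Given a policy and a deterministic flow $(\mu_t)_t$, the representative agent chooses a square-integrable adapted effort $\alpha$ with values in $\RR^m$. His state follows
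\[
dX_t=\big(b(t,X_t,\mu_t)+\alpha_t\big)dt+dW_t,\qquad X_0\sim\mu_0,
\]
and he minimizes
\begin{equation}\label{eq:cost}
\EE\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+f(t,X_t,\mu_t)\Big)dt+g(X_T,\mu_T)-\int_0^T\lambda(t,X_t,\mu_t)\cdot dX_t\Big].
\end{equation}
Thus $\lambda$ is a piece rate, paid per unit of output $dX_t$. It adds $-\lambda\cdot(b+\alpha)$ to the running cost. The regulator's instrument in the systemic risk example of~\cite{DL} multiplies the agent's action in a similar way.

\begin{definition}
An equilibrium of $\lambda$ is a pair $(\alpha,\mu)$ such that $\alpha$ minimizes~\eqref{eq:cost} and $\mu_t$ is the law of $X_t$ for all $t$. As in~\cite{DL}, a policy is admissible if it has exactly one equilibrium.
\end{definition}

For continuous functions $f_0$ and $g_0$, the principal's cost at an equilibrium is
\[
J^0=\EE\Big[\int_0^Tf_0\big(t,\mu_t,\lambda(t,X_t,\mu_t)\big)dt+g_0\big(\mu_T,\lambda(T,X_T,\mu_T)\big)\Big].
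\]

\subsection{Analysis of the mean field game.}

We describe an equilibrium by its total drift. For $v\in\BB$, let $\mu^v$ solve $\partial_t\mu=\frac12\Delta\mu-\dv(v\mu)$ with initial value $\mu_0$. For a function $\varphi$ on $Q\times\cP$, write $\varphi[v](t,x)=\varphi(t,x,\mu^v_t)$. With $F=f+\frac12|b|^2$, define
\begin{align}
u^v_t&=P_{T-t}\,g(\cdot,\mu^v_T)+\int_t^TP_{s-t}\Big(F[v]_s-\tfrac12|v_s|^2\Big)ds,\label{eq:u}\\
\Pi(v)&=v-b[v]+\nabla u^v.\label{eq:Pi}
\end{align}
The next lemma, proved in Appendix~\ref{app:basic}, shows that $\Pi(v)$ is the only piece rate that supports the drift $v$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $R>0$. For $\|v\|\le R$, the densities $\mu^v$ have a common positive lower bound and form a relatively compact subset of $C(Q)$, and the fields $\nabla u^v$ form a relatively compact subset of $\BB$. On this ball,
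$\|\mu^v-\mu^{v'}\|+\|\nabla u^v-\nabla u^{v'}\|\le C_R\|v-v'\|_*$.
\item The preimage under $\Pi$ of a bounded set is bounded.
\item The equilibria of a feedback policy $\lambda$ correspond bijectively, through their drifts, to the solutions $v\in\BB$ of $\Pi(v)=\lambda[v]$.
\item $\deg(\Pi,\BB,\lambda)=1$ for every $\lambda\in\BB$.
\end{enumerate}
\end{lemma}

By (a) and (b), $\Pi-I$ is completely continuous and $\Pi$ is proper, hence closed. By (c), the principal's cost is a function $J^0(v)$ of the drift alone.

\subsection{Branches of equilibria.}

The open set
\[
\cE=\Pi^{-1}(\BB_\Lambda)
\]
consists of all equilibria of all policies. We call its connected components \emph{branches}. Two equilibria lie on the same branch when one can be deformed into the other through equilibria of policies with values in $\Lambda$.

To state the obstruction in its strongest form, we give the principal more information than she could have.

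\begin{definition}
An anticipating rule is a completely continuous map $K:\BB\to\BB$ with bounded range contained in $\BB_\Lambda$. Its equilibria are the solutions of $\Pi(v)=K(v)$.
\end{definition}

By Lemma~\ref{lem:basic}(a), any bounded policy that depends continuously on the whole flow $(\mu_t)_{t\le T}$, past and future, defines an anticipating rule. Feedback policies are a special case.

\begin{lemma}\label{lem:deg}
For a branch $\cC$, the integer $\deg\cC:=\deg(\Pi-K,\cC,0)$ is the same for all anticipating rules $K$. It is nonzero for only finitely many branches, and $\sum_\cC\deg\cC=1$. In particular, every anticipating rule has an equilibrium.
\end{lemma}

\begin{proof}
Let $K_0$ and $K_1$ be two rules. The set of $(s,v)\in[0,1]\times\BB$ with $\Pi(v)=(1-s)K_0(v)+sK_1(v)$ is bounded by Lemma~\ref{lem:basic}(b), hence compact. It lies in $[0,1]\times\cE$ because $\Lambda$ is convex. The branches are open and disjoint, so this set meets finitely many of the sets $[0,1]\times\cC$, each in a compact set. Homotopy invariance gives the first claim. Taking $K$ constant and using Lemma~\ref{lem:basic}(d) gives the rest.
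\end{proof}

In practice, $\deg\cC$ is computed from any one blind policy, by counting its equilibria on $\cC$ with their indices.

\section{Main theoretical results.}\label{sec:main}

\subsection{The equilibria that can be made unique.}

\begin{theorem}[Main result 1: Unique implementation]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $v^*\in\cE$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $v^*$ is the unique equilibrium of some cylindrical feedback policy.
\item $v^*$ is the unique equilibrium of some anticipating rule.
\item Every branch that does not contain $v^*$ has degree zero.
\end{enumerate}
\end{theorem}

\begin{remark}
The policy in (i) satisfies $\lambda[v^*]=\Pi(v^*)$. Along the equilibrium it therefore pays exactly what the blind policy supporting $v^*$ pays. No regularity of $v^*$ as an equilibrium is needed: under that blind policy it may have index $-1$, or belong to a continuum of equilibria.
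\end{remark}

The substance of the theorem is that (iii) implies (i). We build the policy in four stages. Write $\lambda^*=\Pi(v^*)$ and $\mu^*=\mu^{v^*}$.

\paragraph{Correcting the index.} A small feedback isolates the target and gives it the index that a unique equilibrium must have.

\begin{proposition}\label{prop:local}
For every $\beta>0$ there is a cylindrical $\ell:Q\times\cP\to\RR^m$, with $|\ell|\le\beta$ and $\ell[v^*]=0$, such that $v^*$ is an isolated solution of index $1$ of $\Psi(v)=\lambda^*$, where
\[
\Psi(v):=\Pi(v)-\ell[v].
\]
\end{proposition}

\paragraph{Cancelling the other equilibria.} The other solutions now have total degree zero on each branch. We remove them by an anticipating rule that adjusts a finite-dimensional parameter $w$.

\begin{proposition}\label{prop:global}
Assume (iii). There exist $\ell$ as in Proposition~\ref{prop:local}, an integer $n\ge1$, a Lipschitz map $\theta:[0,1]^n\to\BB$ with convex range, and a $*$-continuous map $\kappa:\BB\to[0,1]^n$ such that:
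\begin{enumerate}[label=(\alph*)]
\item $\theta(0)=\lambda^*$, and $\theta(w)+\ell$ takes its values in $\Lambda$ for every $w$;
\item $\kappa=0$ on a $*$-neighborhood of $v^*$;
\item $\Psi(v)=\theta(\kappa(v))$ implies $v=v^*$.
\end{enumerate}
\end{proposition}

\paragraph{Removing foresight.} The parameter can instead be chosen from one early observation of the population, made before the parameter has any effect on the policy.

\begin{proposition}\label{prop:census}
Assume (iii), and take $\ell$ and $n$ from Proposition~\ref{prop:global}. There exist $\tau\in(0,T)$, a Lipschitz map $[0,1]^n\ni w\mapsto\lambda^w\in\BB$, and a cylindrical $D:\cP\to[0,1]^n$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\lambda^0=\lambda^*$ and, for every $w$, we have $\lambda^w=\lambda^*$ on $[0,\tau]\times\TT^m$ and $\lambda^w+\ell$ takes its values in $\Lambda$;
\item $D=0$ on a neighborhood of $\mu^*_\tau$;
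\item $\Psi(v)=\lambda^{D(\mu^v_\tau)}$ implies $v=v^*$.
\end{enumerate}
\end{proposition}

\paragraph{Removing memory.} Finally, the principal does not have to remember $D(\mu_\tau)$, because she can store it in the population density.

\begin{proposition}\label{prop:memory}
Assume (iii). There is a cylindrical feedback policy that has no equilibrium other than $v^*$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feedback policies define anticipating rules, so (i) implies (ii). If a rule has no equilibrium on a branch, then that branch has degree zero by Lemma~\ref{lem:deg}. Hence (ii) implies (iii). Under (iii), the policy of Proposition~\ref{prop:memory} has an equilibrium by Lemma~\ref{lem:deg}, and this equilibrium must be $v^*$.
\end{proof}

\subsection{The principal's value and the size of the instrument.}

Let $V^{\rm bl}$ and $V^{\rm fb}$ be the infima of $J^0$ over admissible blind policies and over admissible feedback policies, with $\inf\emptyset=+\infty$. Let $V^{\rm opt}=\inf_{\cE}J^0$ be the value of a principal who may pick the equilibrium. Then $V^{\rm opt}\le V^{\rm fb}\le V^{\rm bl}$. The bi-level problem of~\cite{DL} corresponds to $V^{\rm bl}$. A single-level formulation that imposes the equilibrium equations without testing uniqueness corresponds to $V^{\rm opt}$.

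For $v,v'\in\BB$, define the mountain pass level
\[
c(v,v')=\inf_\gamma\max_{0\le s\le1}\|\Pi(\gamma_s)\|,
\]
where the infimum is over continuous paths in $\BB$ from $v$ to $v'$.

\begin{theorem}[Main result 2: Value and critical cap]\label{thm:value}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An admissible feedback policy exists if and only if exactly one branch $\cC^\circ$ has nonzero degree. In that case $V^{\rm fb}=\inf_{\cC^\circ}J^0$. If some blind policy is admissible, then $\cC^\circ$ is the branch of its equilibrium.
\item If $\Lambda=\RR^m$, then every equilibrium of every policy is the unique equilibrium of a cylindrical feedback policy, and $V^{\rm fb}=V^{\rm opt}$.
\item Let $\Lambda=\{a:|a|<r\}$. Suppose that the policy $\lambda=0$ has finitely many equilibria, each of index $\pm1$. List those of index $1$ as $v^+_0,\dots,v^+_p$ and those of index $-1$ as $v^-_1,\dots,v^-_p$. Given $v^*\in\BB$, put $v^-_0=v^*$. Then $v^*$ is the unique equilibrium of a feedback policy if and only if
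\[
r>\min_{\varsigma}\ \max_{0\le i\le p}c\big(v^-_i,v^+_{\varsigma(i)}\big),
\]
where $\varsigma$ runs over the permutations of $\{0,\dots,p\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:deg}. In (b), $\cE=\BB$ is connected, so (iii) always holds. In (c), the indices add up to one, which justifies the numbering. Branches are open and connected, hence path connected. Thus $c(v,v')<r$ holds exactly when $v$ and $v'$ lie on a common branch. For $v^*\in\cE$, condition (iii) says that $\deg\cC=\mathbf 1_{\{v^*\in\cC\}}$ for all $\cC$. Equivalently, each branch contains as many terms of $(v_i^+)_{0\le i\le p}$ as of $(v_i^-)_{0\le i\le p}$. This holds exactly when the two lists can be matched within branches.
\end{proof}

For example, suppose there are three unregulated equilibria. To select $v_0^+$, the cap must exceed $c(v_1^-,v_1^+)$, which is the barrier between the two \emph{unwanted} equilibria. To select $v_1^-$, it must exceed both $c(v_1^-,v_0^+)$ and $c(v_1^-,v_1^+)$.

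\section{Examples.}\label{sec:ex}

We show that both inequalities in $V^{\rm opt}\le V^{\rm fb}\le V^{\rm bl}$ can be strict, and that admissible feedback policies may fail to exist. Let $m=1$, $b=f=0$, $\Lambda=(-r,r)$ with $r\le1$, and let $\mu_0$ be uniform. For a Lipschitz function $h$, take
\[
g(x,\mu)=-h\Big(\int\cos\,d\mu\Big)\cos x .
\]
Let $\Pi_0$ be the map~\eqref{eq:Pi} for $h=0$. It is proper, and it is bijective because there is no interaction and best responses are unique. Hence it is a homeomorphism of $\BB$. Put $s(v)=\int\cos\,d\mu^v_T$ and $\psi=\partial_xP_{T-t}\cos$, so that $\|\psi\|=1$. Then
\[
\Pi(v)=\Pi_0(v)-h(s(v))\psi .
\]
The function $\cR=s\circ\Pi_0^{-1}$ is continuous and $\cR(0)=0$. The equilibria of a blind policy $\lambda$ correspond to the real solutions of
\begin{equation}\label{eq:scalar}
s=\cR\big(\lambda+h(s)\psi\big).
\end{equation}

The drift $\Pi_0^{-1}(\lambda+y\psi)$ is the best response to the piece rate $\lambda$ and the terminal reward $y\cos x$. By the linear equation~\eqref{eq:CH} below, it is a Doob transform of the drift for $y=0$: given $X_0$, the law of $X_T$ is tilted by $e^{y\cos X_T}$. The transition densities over $[0,T]$ are bounded above and below uniformly for bounded drifts~\cite{Aronson}. So there is $c_0>0$ with
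\begin{equation}\label{eq:slope}
\frac{d}{dy}\cR(\lambda+y\psi)=\EE\big[\operatorname{Var}(\cos X_T\mid X_0)\big]\ge c_0\qquad\text{for }\|\lambda\|\le1,\ |y|\le2 .
\end{equation}
In particular $s_1:=\cR(\psi)>0$.

\subsection{Example 1: only feedback policies are admissible.}
Take $r=1$ and $h(s)=\frac13\sin(Ns)$. For $\lambda\in\BB_\Lambda$, the open interval with endpoints $\cR(\lambda\pm\psi/3)$ has length at least $2c_0/3$. On this interval, $\cR(\lambda+h(s)\psi)-s$ is positive where $h=1/3$ and negative where $h=-1/3$. For $N$ large, \eqref{eq:scalar} therefore has several solutions for every $\lambda\in\BB_\Lambda$, and no blind policy is admissible.

On the other hand, the equilibria of $\lambda=0$ lie on the arc $\{\Pi_0^{-1}(y\psi):|y|\le1/3\}$, along which $\|\Pi\|\le2/3$. They lie on one branch, so all other branches have degree zero, and each of them can be made unique. For $f_0=|\lambda|^2$ and $g_0=0$, we get $V^{\rm opt}=V^{\rm fb}=0$ and $V^{\rm bl}=+\infty$.

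\subsection{Example 2: a desirable equilibrium is out of reach.}
Choose $r$ so small that $\cR<s_1/2$ on $\BB_\Lambda$, and let $s_2=\cR((1+r/2)\psi)>s_1$. Let $h$ be nondecreasing, with $h=0$ on $(-\infty,s_1]$ and $h=1$ on $[s_2,\infty)$. For $\lambda=0$, \eqref{eq:scalar} and~\eqref{eq:slope} give $s\le s_1$ and then $s=0$. This policy is therefore admissible. No element of $\cE$ has $s(v)\in[s_1/2,s_1]$, so $s<s_1/2$ on $\cC^\circ$. The policy $r\psi/2$ has an equilibrium with $s=s_2$. For $J^0=-s(v)$, we get
\[
V^{\rm opt}\le-s_2<-s_1/2\le V^{\rm fb}\le V^{\rm bl}\le0 .
\]

\subsection{Example 3: no policy is admissible.}
Let $h=0$ on $(-\infty,s_1/3]$ and $h=1$ on $[2s_1/3,\infty)$. Choose $r$ so small that $\cR<s_1/3$ on $\BB_\Lambda$ and $\cR>2s_1/3$ on $\psi+\BB_\Lambda$. Then
\[
\cE\cap\{s\le s_1/3\}=\Pi_0^{-1}(\BB_\Lambda),\qquad \cE\cap\{s\ge 2s_1/3\}=\Pi_0^{-1}(\psi+\BB_\Lambda).
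\]
Both sets are connected, open, and closed in $\cE$, so they are branches. Each has degree one, by Lemma~\ref{lem:basic}(d) applied to $\Pi_0$. Every anticipating rule therefore has at least two equilibria.

\section{Conclusion.}\label{sec:concl}

In the model studied here, dependence of the policy on the population distribution creates no new equilibrium outcomes, but it can change which outcomes are admissible. If a single branch has nonzero degree, the admissible outcomes are exactly the points of that branch. Otherwise there are none. Memory and foresight do not enlarge this set.

The result has limits. Our compactness arguments give no bound on the number of moments or on the Lipschitz constant of the feedback. Uniqueness is proved among equilibria with a deterministic flow, as in~\cite{DL}, and we make no claim about finite populations or common noise. The construction also needs a piece rate that can vary with the individual state. It would be interesting to know the answer for policies of the form $\lambda(t,\mu)$, and for feedbacks with a prescribed Lipschitz constant.

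\appendix
\section{Auxiliary Proofs}\label{sec:app}

\subsection{Analysis of the equilibrium map}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) We have $\|\nabla P_t\|_{L^p\to L^p}\le Ct^{-1/2}$. The operator $\varphi\mapsto\int_0^t\nabla P_{t-s}\varphi_s\,ds$ maps bounded subsets of $L^\infty(Q)$ to bounded subsets of a H\"older space. Its values are bounded by $C\|\varphi\|_*$, because $t^{-1/2}\in L^{4/3}(0,T)$. Apply these facts and the singular Gr\"onwall inequality to
\[
\mu^v_t=P_t\mu_0-\int_0^t\dv P_{t-s}(v_s\mu^v_s)\,ds .
\]
This gives existence, uniqueness, boundedness, compactness and the Lipschitz estimate for $\mu^v$. The marginal laws of $dX=v(t,X)dt+dW$ solve the same equation, for which uniqueness also holds in total variation, so they equal $\mu^v$. The lower bound follows from \textbf{(A2)} and the two-sided Gaussian bounds for diffusions with bounded drift~\cite{Aronson}. The claims on $\nabla u^v$ follow in the same way from~\eqref{eq:u}, since $\{\nabla_xg(\cdot,\mu):\mu\in\cP\}$ is compact in $C(\TT^m;\RR^m)$.

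(b) Fix a continuous flow $\mu$ and $a\in\BB$. Consider solutions $u\in C([0,T];C^1(\TT^m))$ of
\begin{equation}\label{eq:HJB}
-\partial_tu-\tfrac12\Delta u+\tfrac12|a-\nabla u|^2=F(t,x,\mu_t),\qquad u_T=g(\cdot,\mu_T).
\end{equation}
The chain rule and It\^o's formula are valid for such solutions, as one sees by applying them to $P_\varepsilon u$ and letting $\varepsilon\to0$. The substitution $\zeta=e^{-u}$ turns~\eqref{eq:HJB} into
\begin{equation}\label{eq:CH}
\partial_t\zeta+\tfrac12\Delta\zeta+a\cdot\nabla\zeta+\big(\tfrac12|a|^2-F\big)\zeta=0,\qquad\zeta_T=e^{-g}.
\end{equation}
By Duhamel's formula, \eqref{eq:CH} has a unique solution in $C([0,T];C^1(\TT^m))$. By the Feynman--Kac formula, this solution has a positive lower bound. Hence~\eqref{eq:HJB} has a unique solution, and $\|\nabla u\|$ is bounded in terms of the supremum norms of $a,F,g,\nabla_xg$. Now $u^v$ solves~\eqref{eq:HJB} with $\mu=\mu^v$ and $a=\Pi(v)+b[v]$, and $v=a-\nabla u^v$. This proves (b).

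(c) Given a continuous flow $\mu$, solve~\eqref{eq:HJB} with $a=(b+\lambda)(t,x,\mu_t)$. By It\^o's formula, the cost~\eqref{eq:cost} equals
\[
\EE\,u_0(X_0)+\tfrac12\EE\int_0^T\big|\alpha_t-\lambda(t,X_t,\mu_t)+\nabla u_t(X_t)\big|^2dt .
\]
An SDE with bounded drift and additive noise has a unique strong solution~\cite{Ver}. So the best response exists, is unique, and has total drift $v=a-\nabla u$. It is an equilibrium exactly when $\mu=\mu^v$. In that case $u=u^v$ and $\Pi(v)=\lambda[v]$. Conversely, if $\Pi(v)=\lambda[v]$, then $u^v$ solves~\eqref{eq:HJB} for the flow $\mu^v$, so $v$ is an equilibrium drift. Since the densities are positive, an equilibrium determines its drift.

(d) By (b), the degree does not depend on $\lambda$, so take $\lambda=0$. Replace $(b,F,g)$ by $(sb,sF,sg)$ in~\eqref{eq:u}--\eqref{eq:Pi}. The bound in (b) is uniform in $s\in[0,1]$, so we may take $s=0$. Then $\Pi(v)=0$ forces $\zeta=1$ and $v=0$. This solution has index one because $\|\Pi(v)-v\|\le C\|v\|^2$.
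\end{proof}

\subsection{Correcting the index}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $S_N$ be the Fourier projection on the frequencies $0<|j|\le N$, and let $M=N^2/4$. Define
\[
\ell_0(t,x,\mu)=\frac{M}{\mu^*_t(x)}\,\nabla\Delta^{-1}S_N(\mu-\mu^*_t)(x),
\]
and let $\ell$ be the projection of $\ell_0$ on the closed ball of radius $\beta$ in $\RR^m$. Then $\ell$ is cylindrical and $\ell[v^*]=0$. Let $R=\|v^*\|+1$. The constants $C$ below depend only on $R$ and the data, and $N$ will be chosen in terms of them. We consider only those $v$ that are so close to $v^*$ that $\|v\|\le R$ and $\ell[v]=\ell_0[v]$.

Put $z=v-v^*$ and $\xi=b[v]-b[v^*]-\nabla(u^v-u^{v^*})$, so that $\Psi(v)-\lambda^*=z-\ell[v]-\xi$. We claim that if $s,s'\in[0,1]$, with $s=0$ or $s'=1$, then
\begin{equation}\label{eq:hom}
z=s'\ell[v]+s\xi\quad\Longrightarrow\quad z=0 .
\end{equation}
The proposition follows, because lowering first $s$ and then $s'$ from $1$ to $0$ deforms $\Psi-\lambda^*$ into $v\mapsto v-v^*$.

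\step{Step 1: Forward estimate.} Suppose $z=s'\ell[v]+s\xi$. The difference $\rho=\mu^v-\mu^*$ has mean zero and solves
\[
\partial_t\rho=\tfrac12\Delta\rho-s'MS_N\rho-\dv(v\rho+s\mu^*\xi),\qquad\rho_0=0 .
\]
Write $\|\rho\|_{-1}=\|\nabla\Delta^{-1}\rho\|_2$ and $y(t)=\|\rho_t\|_{-1}$. Testing with $(-\Delta)^{-1}\rho$ gives
\[
\tfrac12(y^2)'\le-\tfrac12\|\rho\|_2^2-s'M\|S_N\rho\|_{-1}^2+\big(R\|\rho\|_2+Cs\|\xi_t\|_2\big)y .
\]
We have $R\|\rho\|_2\,y\le\frac14\|\rho\|_2^2+R^2y^2$ and $\frac14\|\rho\|^2_2\ge M\|\rho-S_N\rho\|_{-1}^2$. Therefore
\begin{equation}\label{eq:energy}
\tfrac12(y^2)'\le(R^2-s'M)y^2+Cs\|\xi_t\|_2\,y .
\end{equation}
If $s=0$, then $y=0$, so $\ell[v]=0$ and $z=0$.

\step{Step 2: Backward estimate.} Let $s'=1$. For $\gamma\ge1$, write $|\varphi|_\gamma=\sup_te^{\gamma t}\|\varphi_t\|_2$. If $M\ge2(R^2+\gamma)$, then~\eqref{eq:energy} gives $e^{\gamma t}y(t)\le C|\xi|_\gamma/M$. Since $\|\ell_0[v]_t\|_2\le CMy(t)$, we obtain $|z|_\gamma\le C|\xi|_\gamma$. Kantorovich duality gives $W_1(\mu^v_t,\mu^*_t)\le y(t)$, so~\eqref{eq:u} yields
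\[
\|\xi_t\|_2\le C\sup_{[0,T]}y+C\int_t^T(t'-t)^{-1/2}\|z_{t'}\|_2\,dt' .
\]
Hence $|\xi|_\gamma\le C(e^{\gamma T}/M+\gamma^{-1/2})|\xi|_\gamma$. Choose first $\gamma$ and then $N$ so that the factor on the right is less than one. Then $\xi=0$ and $z=0$, which proves~\eqref{eq:hom}.
\end{proof}

Since $\ell$ is bounded and Lipschitz in $\mu$, the map $\Psi$ shares the following properties with $\Pi$. Preimages of bounded sets are bounded, $\Psi-I$ is completely continuous, and $\Psi$ is proper. On each ball, $\Psi-I$ is Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.

\subsection{Cancelling the other equilibria}

We use Hopf's extension theorem in the following form. \emph{Let $V\subset\RR^d$, $d\ge2$, be open and connected, and let $\varphi:V\to\RR^d$ be continuous, with compact zero set and Brouwer degree zero. Then $\varphi$ can be changed on a compact subset of $V$ into a continuous map without zeros.} This is the extension theorem for maps into spheres in~\cite[Chapter~5, Section~1]{Hirsch}, applied on a compact connected smooth domain in $V$ whose interior contains the zeros.

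We also use that a compact subset of a connected open set $U\subset\BB$ is contained in a compact connected subset of $U$. To see this, cover it by finitely many closed balls in $U$, take the closed convex hull of each piece, and join these compact sets by paths.

\begin{proof}[Proof of Proposition~\ref{prop:global}]
\textbf{Step 1: Choice of $\ell$.} Let $\cC_1,\dots,\cC_q$ be the branches that meet the compact set $\Pi^{-1}(\lambda^*)$, with $v^*\in\cC_1$. Choose compact connected sets $\Gamma_i\subset\cC_i$ that contain $\Pi^{-1}(\lambda^*)\cap\cC_i$. The sets $\Lambda_\beta=\{a:\operatorname{dist}(a,\RR^m\setminus\Lambda)>\beta\}$ are open and convex. Fix $\beta>0$ such that $\Pi(\Gamma_i)\subset\BB_{\Lambda_{2\beta}}$ for all $i$. Let $U_i\subset\cC_i$ be the component of $\Pi^{-1}(\BB_{\Lambda_{2\beta}})$ that contains $\Gamma_i$.

Since $\Pi$ is closed, $\|\Pi-\lambda^*\|\ge\beta'>0$ outside $\bigcup_iU_i$. Take $\ell$ from Proposition~\ref{prop:local} with $|\ell|\le\frac12\min(\beta,\beta')$. For $s\in[0,1]$, all solutions of $\Pi(v)-s\ell[v]=\lambda^*$ lie in $\bigcup_iU_i$. Thus $\deg(\Psi,U_i,\lambda^*)=\deg\cC_i$, which by (iii) is $1$ for $i=1$ and $0$ otherwise.

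Remove $v^*$ from $U_1$, which leaves it open and connected. Put $\Phi=\Psi-\lambda^*$ and $\mathbb D=\BB_{\Lambda_\beta}-\lambda^*$, an open convex neighborhood of $0$. The zeros of $\Phi$ other than $v^*$ now form a compact subset of $\bigcup_iU_i$. Moreover, $\Phi(U_i)\subset\mathbb D$ and $\deg(\Phi,U_i,0)=0$ for every $i$.

\step{Step 2: Removing the zeros.} Let $U$ be one of the $U_i$. We construct a bounded continuous map $H_U:\BB\to\BB$ with finite-dimensional range, vanishing outside a closed bounded set $A_U\subset U$, such that $\Phi-H_U$ has no zero in $U$.

Let $\Gamma\subset U$ be nonempty, compact and connected, and contain the zeros of $\Phi$ in $U$. Let $V$ be its open $\varepsilon$-neighborhood and $A_U$ its closed $2\varepsilon$-neighborhood, with $\varepsilon$ so small that $A_U\subset U$. Then $\eta=\inf_{A_U\setminus V}\|\Phi\|>0$. Put $L=\Phi-I$. By Schauder's approximation theorem, there are a finite-dimensional subspace $E$ and a bounded continuous $L':A_U\to E$ with $\|L-L'\|\le\eta/2$ on $A_U$.

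Enlarge $E$ so that $\dim E\ge2$ and every point of $\Gamma$ is within $\varepsilon/4$ of $E$. The set $V\cap E$ is the union of the convex sets $B(v,\varepsilon)\cap E$, $v\in\Gamma$. Two of these intersect whenever their centers are within $\varepsilon/2$ of each other. Since $\Gamma$ is connected, so is $V\cap E$.

By the definition of the Leray--Schauder degree, $I+L'$ has Brouwer degree zero on $V\cap E$. Hopf's theorem gives a continuous, compactly supported $H^0:V\cap E\to E$ such that $I+L'-H^0$ has no zero in $V\cap E$. By Tietze's theorem, extend $H^0$ to a bounded continuous map $\BB\to E$ that vanishes outside $V$. Let $\chi:\BB\to[0,1]$ be continuous, equal to $1$ on $V$ and to $0$ outside $A_U$. Set
\[
H^1=\chi\,(L-L')+H^0 .
\]
On $V$ we have $\Phi-H^1=I+L'-H^0$. A zero of this map would lie in $E$, so there is none. On $A_U\setminus V$ we have $\|H^1\|<\|\Phi\|$. Thus $\Phi-H^1$ has no zero in $U$. Since $H^1$ has relatively compact range, $\eta'=\inf_{A_U}\|\Phi-H^1\|$ is positive. Let $\mathsf q$ be a finite-dimensional Schauder approximation of the identity on the closure of this range, with error less than $\eta'/2$. Then $H_U=\mathsf q\circ H^1-\mathsf q(0)$ has the required properties.

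Put $H=\sum_iH_{U_i}$ and $A=\bigcup_iA_{U_i}$. Then $v^*\notin A$, and $\Phi(v)=H(v)$ only for $v=v^*$.

\step{Step 3: Respecting the constraint.} The values of $H$ need not lie in $\mathbb D$. Let $E\ne\{0\}$ now be a finite-dimensional subspace that contains them. The set $\Phi(A)$ is closed and bounded, so $(\Phi(A)\cap E)\cup\{0\}$ is a compact subset of $\mathbb D\cap E$. Let $\Theta\subset\mathbb D\cap E$ be a compact convex neighborhood of it in $E$. Let $\mathsf p:\BB\to\Theta$ be a Lipschitz retraction, for instance a bounded linear projection on $E$ followed by a Euclidean projection on $\Theta$.

Since $H$ is bounded, there is $s_0\in(0,1)$ such that $(1-s_0)\Phi(v)+s_0H(v)\in\Theta$ whenever $v\in A$ and $\Phi(v)\in E$. Choose a continuous $s:\BB\to[s_0,1]$ equal to $s_0$ on $A$ and to $1$ near $v^*$. Define
\[
K=\mathsf p\big((1-s)\Phi+sH\big).
\]
Then $K=0$ near $v^*$. Suppose $\Phi(v)=K(v)$, so that $\Phi(v)\in\Theta$. The argument of $\mathsf p$ then lies in $\Theta$: this holds by the choice of $s_0$ if $v\in A$, and by convexity if $v\notin A$. Hence $\Phi=(1-s)\Phi+sH$ at $v$. This gives $\Phi(v)=H(v)$ and $v=v^*$.

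\step{Step 4: Coordinates.} Choose a basis $\varphi_1,\dots,\varphi_d$ of $E$ in which all points of $\Theta$ have coordinates in $[-1,1]$. Let $n=2d$ and
\[
\theta(w)=\lambda^*+\mathsf p\Big(\sum_{j=1}^d(w_j-w_{d+j})\varphi_j\Big).
\]
The range of $\theta$ is $\lambda^*+\Theta\subset\BB_{\Lambda_\beta}$, so (a) holds. Let $\kappa(v)$ list the positive parts and then the negative parts of the coordinates of $K(v)$. Then $\theta\circ\kappa=\lambda^*+K$, so (c) holds.

Property (c) involves only the values of $\kappa$ on the compact set $\Phi^{-1}(\Theta)$, on which the two norms define the same topology. Keep these values, set $\kappa=0$ on a small closed $*$-ball around $v^*$, and extend by Tietze's theorem in $(\BB,\|\cdot\|_*)$. This gives $*$-continuity and (b).
\end{proof}

\subsection{Removing foresight}

Fix $\ell,\theta,\kappa$ from Proposition~\ref{prop:global}. Fix $R$ such that $\|\Psi(v)\|\le\max_w\|\theta(w)\|+2$ implies $\|v\|\le R$. In this subsection and the next, all drifts satisfy $\|v\|\le R$.

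We first record a compactness property:
\begin{equation}\label{eq:compact}
\begin{gathered}
\text{if $\lambda\in\BB$ and $\|\Psi(v_i)-\lambda\|_*\to0$, then a subsequence of $(v_i)$}\\
\text{$*$-converges to some $v\in\BB$ with $\|v\|\le R$ and $\Psi(v)=\lambda$.}
\end{gathered}
\end{equation}
Indeed, along a subsequence $\Psi(v_i)-v_i$ converges uniformly to some $a\in\BB$. Then $v_i$ $*$-converges to $v=\lambda-a$, which satisfies $\|v\|\le R$. The $*$-Lipschitz property of $\Psi-I$ gives $\Psi(v)-v=a$.

Next we show that the equilibria of one policy can be told apart at an early time.

\begin{lemma}\label{lem:UC}
There is $\tau_0\in(0,T)$ such that the following holds for $\|v\|,\|v'\|\le R$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $0<\tau\le\tau_0$, $\Psi(v)=\Psi(v')$ on $[0,\tau]\times\TT^m$, and $\mu^v_\tau=\mu^{v'}_\tau$, then $\nabla u^v_t=\nabla u^{v'}_t$ for all $t\le\tau$.
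\item If $\Psi(v)=\Psi(v')$ on $Q$ and $\nabla u^v_0=\nabla u^{v'}_0$, then $v=v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=u^v-u^{v'}$ and $\rho=\mu^v-\mu^{v'}$. On the time interval where $\Psi(v)=\Psi(v')$, we have $\|v_t-v'_t+\nabla U_t\|_\infty\le C\|\rho_t\|_2$. On this interval,
\[
\partial_tU+\tfrac12\Delta U=q,\qquad\partial_t\rho-\tfrac12\Delta\rho=\dv(\mu^{v'}\nabla U+q'),
\]
where $\|q_t\|_2\le C(\|\nabla U_t\|_2+\|\rho_t\|_2)$ and $\|q'_t\|_2\le C\|\rho_t\|_2$. Solve the second equation mode by mode. The Cauchy--Schwarz inequality gives $\|\rho_t\|_2^2\le\int_0^t\|\mu^{v'}\nabla U+q'\|_2^2\,ds$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:rho}
\|\rho_t\|_2^2\le C\int_0^t\|\nabla U_s\|_2^2\,ds .
\end{equation}

(a) Since $\rho_0=\rho_\tau=0$, pairing the two equations mode by mode gives
\[
\int_0^\tau\!\!\int\mu^{v'}|\nabla U|^2=\int_0^\tau\!\!\int\big(q\rho-q'\cdot\nabla U\big).
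\]
Let $\mathcal I=\int_0^\tau\|\nabla U_t\|_2^2dt$. The lower bound on $\mu^{v'}$ and~\eqref{eq:rho} give $\mathcal I\le C(\sqrt\tau+\tau)\mathcal I$. Hence $\mathcal I=0$ if $\tau_0$ is small.

(b) Let $t_0$ be the largest time such that $\nabla U=0$ on $[0,t_0]$, and suppose $t_0<T$. Take $0<d\le T-t_0$ and $\gamma\ge1/(4d^2)$. Put $t_1=t_0+d$ and $\phi(t)=\frac\gamma2(t_1-t)^2$. For $j\ne0$, let $\omega=|j|^2/2$ and $y=e^\phi\hat U_j$, where the hat denotes a Fourier coefficient. Then $y(t_0)=0$ and $y'-(\omega+\phi')y=e^\phi\hat q_j$. Squaring and integrating the cross term by parts gives
\[
\int_{t_0}^{t_1}\big((\omega+\phi')^2+\gamma\big)|y|^2dt\le\int_{t_0}^{t_1}e^{2\phi}|\hat q_j|^2dt+\omega|\hat U_j(t_1)|^2 .
\]
On $[t_0,t_1]$ we have $\omega\le|\omega+\phi'|+\gamma d\le2d\big((\omega+\phi')^2+\gamma\big)$. Let $\mathcal I_\gamma=\int_{t_0}^{t_1}e^{2\phi}\|\nabla U_t\|_2^2dt$. Summing over $j$, we obtain
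\[
\frac{\mathcal I_\gamma}{4d}\le\int_{t_0}^{t_1}e^{2\phi}\|q_t\|_2^2\,dt+\tfrac12\|\nabla U_{t_1}\|_2^2 .
\]
Since $\phi$ is decreasing on $[t_0,t_1]$, \eqref{eq:rho} gives $e^{2\phi(t)}\|\rho_t\|_2^2\le C\mathcal I_\gamma$ there. The integral on the right is thus at most $C\mathcal I_\gamma$, with $C$ independent of $d$ and $\gamma$. For $d$ small, $\mathcal I_\gamma$ stays bounded as $\gamma\to\infty$. This forces $\nabla U=0$ on $[t_0,t_1]$, a contradiction. Therefore $\nabla U=0$ on $Q$, $\rho=0$ by~\eqref{eq:rho}, and $v=v'$.
\end{proof}

The lemma does not separate equilibria of different policies. For this we use the ripple
\[
\sigma_k(w)(x)=\sum_{j=1}^nw_j\sin(k_jx_1)\,e_1,\qquad k_j=4^jk,
\]
where $k$ is a large integer and $e_1$ is the first basis vector of $\RR^m$. We repeatedly use that the Riemann--Lebesgue lemma holds uniformly on compact subsets of $C(\TT^m)$.

\begin{proof}[Proof of Proposition~\ref{prop:census}]
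We carry out a construction for each small $\eta>0$, and choose $\eta$ in Step 4.

\step{Step 1: Stability of unique continuation.} There is $\eta_1\in(0,\eta)$ with the following property. If the three numbers $\|\Psi(v)-\theta(w)\|_*$, $\|\Psi(v')-\theta(w')\|_*$ and $|w-w'|$ are at most $\eta_1$, and if $\nabla u^v_0=\nabla u^{v'}_0$, then $\|v-v'\|_*<\eta$. Otherwise, \eqref{eq:compact} and Lemma~\ref{lem:basic}(a) would give limits $v\ne v'$ with $\Psi(v)=\Psi(v')$ and $\nabla u_0^v=\nabla u_0^{v'}$. This contradicts Lemma~\ref{lem:UC}(b).

\step{Step 2: The agents reveal $w$ in advance.} Let $\chi_k(t)=\min\{1,k^3(t-\tau)_+\}$ and
\[
\lambda^w=\lambda^*+\chi_k(t)\big(\theta(w)-\lambda^*+\delta\sigma_k(w)\big).
\]
The range of $\theta$ is convex, and the values of the functions $\theta(w)+\ell$ form a compact subset of $\Lambda$. We can therefore fix $\tau\in(0,\tau_0]$ and $\delta\in(0,1/n]$ so small that, for all large $k$, property (a) holds and $\|\lambda^w-\theta(w)\|_*\le\eta_1$ for all $w$.

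Suppose $\Psi(v)=\lambda^w$. For $t\ge\tau+k^{-3}$ we have $v_t=\bar v_t+\delta\sigma_k(w)$, where $\bar v=\theta(w)+v-\Psi(v)$. The functions $\bar v_t$ and $F[v]_t$ lie in compact sets of continuous functions that do not depend on $k$. The frequencies $k_i\pm2k_j$ are nonzero multiples of $k$. Moreover, $|k_i-k_l|\ne2k_j$, and $k_i+k_l=2k_j$ only if $i=l=j$. Since $\int\sin^2(k_jx_1)\cos(2k_jx_1)dx=-1/4$, it follows that
\[
\int\Big(F[v]_t-\tfrac12|v_t|^2\Big)\cos(2k_jx_1)\,dx=\frac{\delta^2w_j^2}{8}+o(1)\qquad(k\to\infty),
\]
uniformly in $v$, $w$ and $t\ge\tau+k^{-3}$.

By~\eqref{eq:u}, the quantity $2k_j^2\int u^v_\tau\cos(2k_jx_1)dx$ is the integral of the left-hand side over $[\tau,T]$ against the weight $2k_j^2e^{-2k_j^2(t-\tau)}$, plus an exponentially small terminal term. The weight has total mass $1-o(1)$, and its mass on $[\tau,\tau+k^{-3}]$ is $O(1/k)$. Hence, uniformly,
\begin{equation}\label{eq:read}
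2k_j^2\int u^v_\tau\cos(2k_jx_1)\,dx=\frac{\delta^2w_j^2}{8}+o(1).
\end{equation}

Now suppose $\Psi(v)=\lambda^w$, $\Psi(v')=\lambda^{w'}$ and $\mu^v_\tau=\mu^{v'}_\tau$. By Lemma~\ref{lem:UC}(a), the gradients of $u^v$ and $u^{v'}$ agree at times $0$ and $\tau$. So the left-hand side of~\eqref{eq:read} is the same for $v$ and $v'$. Since $w_j,w'_j\ge0$, we can fix $k$ so large that this implies $|w-w'|\le\eta_1$. Let $\mathcal M=\Psi^{-1}(\{\lambda^w:w\in[0,1]^n\})$, a compact set that contains $v^*$. By Step 1,
\begin{equation}\label{eq:inj}
v,v'\in\mathcal M,\quad\mu^v_\tau=\mu^{v'}_\tau\quad\Longrightarrow\quad\|v-v'\|_*<\eta .
\end{equation}

\step{Step 3: Construction of $D$.} The pairs in $\mathcal M^2$ with $\|v-v'\|_*\ge\eta$ form a compact set. By~\eqref{eq:inj}, there are a finite vector $\mathsf m(\mu)$ of Fourier moments and $\varepsilon>0$ such that, for $v,v'\in\mathcal M$,
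\[
|\mathsf m(\mu^v_\tau)-\mathsf m(\mu^{v'}_\tau)|<2\varepsilon\quad\Longrightarrow\quad\|v-v'\|_*<\eta .
\]
Choose finitely many $v_i\in\mathcal M$ such that the points $\mathsf m(\mu^{v_i}_\tau)$ form an $\varepsilon/2$-net of $\{\mathsf m(\mu^v_\tau):v\in\mathcal M\}$. Set
\[
d_i(\mu)=\big(\varepsilon-|\mathsf m(\mu)-\mathsf m(\mu^{v_i}_\tau)|\big)_+,\qquad
D(\mu)=\frac{\sum_id_i(\mu)\kappa(v_i)}{\max\{\varepsilon/2,\sum_id_i(\mu)\}} .
\]
This map is cylindrical, with values in $[0,1]^n$. For $v\in\mathcal M$, the vector $D(\mu^v_\tau)$ is a convex combination of values $\kappa(v_i)$ with $\|v_i-v\|_*<\eta$. If $|\mathsf m(\mu)-\mathsf m(\mu^*_\tau)|<\varepsilon$, then $d_i(\mu)>0$ implies $\|v_i-v^*\|_*<\eta$. For small $\eta$, this gives (b).

\step{Step 4: Choice of $\eta$.} Suppose that (c) fails along a sequence $\eta\to0$. We then have $v_\eta\ne v^*$ with $\Psi(v_\eta)=\lambda^{w_\eta}$ and $w_\eta=D(\mu^{v_\eta}_\tau)$, where $\tau$, $D$ and the family $(\lambda^w)$ depend on $\eta$. By~\eqref{eq:compact}, along a subsequence $w_\eta\to w$ and $v_\eta$ $*$-converges to some $v$ with $\Psi(v)=\theta(w)$. Step 3 and the $*$-continuity of $\kappa$ give $w=\kappa(v)$. Hence $v=v^*$ by Proposition~\ref{prop:global}(c).

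For small $\eta$ in the subsequence, $\kappa$ therefore vanishes on the $*$-ball of radius $\eta$ around $v_\eta$. Then $w_\eta=0=\kappa(v_\eta)$, and $\Psi(v_\eta)=\lambda^*=\theta(\kappa(v_\eta))$. Proposition~\ref{prop:global}(c) gives $v_\eta=v^*$, a contradiction.
\end{proof}

\subsection{Removing memory}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Fix $\tau$, $(\lambda^w)$ and $D$ from the preceding construction. We use a second ripple, with a new amplitude $\varepsilon$ and a new frequency $k$.

\step{Step 1: The policy.} Let $1/\varepsilon\ge n$ be an integer with $2\varepsilon<\min(\tau,T-\tau)$. Let $\Sigma:\RR\to[0,1]$ be a nondecreasing Lipschitz staircase, such that $\Sigma(a)=i\varepsilon$ whenever $|a-i\varepsilon|\le\varepsilon/4$ and $i\in\{0,\dots,1/\varepsilon\}$. Let $\chi:[0,T]\to[0,1]$ be continuous, equal to $1$ on $[\tau-\varepsilon,\tau]$ and to $0$ outside $[\tau-2\varepsilon,\tau+2\varepsilon]$. For $j=1,\dots,n$, define
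\[
a_j(\mu)=-\frac{k_j}{\varepsilon}\int\cos(k_jx_1)\,d\mu,\qquad
w_j(t,\mu)=\chi(t)D_j(\mu)+(1-\chi(t))\mathbf 1_{\{t\ge\tau\}}\Sigma(a_j(\mu)).
\]
The policy is
\begin{equation}\label{eq:policy}
\lambda(t,x,\mu)=\ell(t,x,\mu)+\lambda^{w(t,\mu)}(t,x)+\varepsilon\,\sigma_k(w(t,\mu))(x).
\end{equation}
Since $\chi(\tau)=1$, the function $w$ is continuous and $\lambda$ is cylindrical. By Proposition~\ref{prop:census}(a) and compactness, $\lambda$ takes its values in $\Lambda$ for small $\varepsilon$, whatever $k$ is.

\step{Step 2: The population stores $w$.} Let $v$ be any equilibrium of~\eqref{eq:policy}. Write $a_j(t)=a_j(\mu^v_t)$ and $w(t)=w(t,\mu^v_t)$. Then $\|v\|\le R$ and $v_t=\bar v_t+\varepsilon\sigma_k(w(t))$, where $\bar v_t=\lambda^{w(t)}_t+(v-\Psi(v))_t$. The functions $\bar v_t$ and $\mu^v_t$ lie in compact sets of continuous functions that do not depend on $\varepsilon$ or $k$. Testing the Fokker--Planck equation with $\cos(k_jx_1)$ gives
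\begin{equation}\label{eq:mem}
a_j'=\frac{k_j^2}{2}\big(w_j-a_j+o_j\big),\qquad
o_j(t)=\frac2\varepsilon\int\sin(k_jx_1)\,(v_t\cdot e_1)\,d\mu^v_t-w_j(t).
\end{equation}
As $k\to\infty$, we have $\int\sin(k_jx_1)\bar v_t\,d\mu^v_t\to0$ and $2\int\sin(k_ix_1)\sin(k_jx_1)d\mu^v_t\to\mathbf 1_{\{i=j\}}$, uniformly in $t$ and $v$. We can therefore fix $k=k(\varepsilon)$ such that, for all $j$ and all equilibria,
\[
|o_j|\le\frac\varepsilon8,\qquad e^{-k_j^2\varepsilon/2}+\frac{k_j}{\varepsilon}e^{-k_j^2\tau/2}\le\frac\varepsilon8 .
\]

Let $[p_j,q_j]\subset[0,1]$ be the smallest interval with endpoints in $\varepsilon\mathbb Z$ that contains $D_j(\mu^v_t)$ for all $|t-\tau|\le2\varepsilon$. We claim that
\begin{equation}\label{eq:trap}
w_j(t)\in[p_j,q_j]\qquad\text{for all }t\in[\tau,T].
\end{equation}
On $[\tau-\varepsilon,\tau]$ we have $w_j(t)=D_j(\mu^v_t)\in[p_j,q_j]$. Also $|a_j(0)|\le k_j/\varepsilon$ and $0\le w_j\le1$. Solving~\eqref{eq:mem} shows that
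\[
a_j(\tau)\in I_j:=[p_j-\varepsilon/4,\ q_j+\varepsilon/4].
\]
If $t\ge\tau$ and $a_j(t)\in I_j$, then $\Sigma(a_j(t))\in[p_j,q_j]$, and so $w_j(t)\in[p_j,q_j]$. By~\eqref{eq:mem}, $a_j'<0$ at the right endpoint of $I_j$ and $a_j'>0$ at the left endpoint. Thus $a_j$ cannot leave $I_j$ after time $\tau$, and~\eqref{eq:trap} follows.

\step{Step 3: Choice of $\varepsilon$.} Suppose that, along a sequence $\varepsilon\to0$, the policy~\eqref{eq:policy} has an equilibrium $v_\varepsilon\ne v^*$. The flows $\mu^{v_\varepsilon}$ are equicontinuous in time, so $q_j-p_j\to0$. Recall that $\lambda^w$ is Lipschitz in $w$ and does not depend on $w$ before time $\tau$. By~\eqref{eq:trap},
\[
\big\|\Psi(v_\varepsilon)-\lambda^{D(\mu^{v_\varepsilon}_\tau)}\big\|\to0 .
\]
Since $\Psi$ is proper, a subsequence of $(v_\varepsilon)$ converges in $\BB$. Its limit is $v^*$ by Proposition~\ref{prop:census}(c).

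By Proposition~\ref{prop:census}(b), for small $\varepsilon$ in this subsequence we have $D(\mu^{v_\varepsilon}_t)=0$ whenever $|t-\tau|\le2\varepsilon$. Then $w(t)=0$ for $t\le\tau$. Also $p_j=q_j=0$, so $w(t)=0$ for $t\ge\tau$ by~\eqref{eq:trap}. Consequently $\Psi(v_\varepsilon)=\lambda^0=\lambda^{D(\mu^{v_\varepsilon}_\tau)}$. Proposition~\ref{prop:census}(c) gives $v_\varepsilon=v^*$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.
\bibitem{ACK} A. Atkeson, V.~V. Chari and P.~J. Kehoe. Sophisticated monetary policies. \emph{Quart. J. Econ.}, 125:47--89, 2010.
\bibitem{ACDL} A. Aurell, R. Carmona, G. Dayan{\i}kl{\i} and M. Lauri\`ere. Optimal incentives to mitigate epidemics: a Stackelberg mean field game approach. \emph{SIAM J. Control Optim.}, 60, 2022.
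\bibitem{AOT} A. Azouani, E. Olson and E.~S. Titi. Continuous data assimilation using general interpolant observables. \emph{J. Nonlinear Sci.}, 24:277--304, 2014.
\bibitem{BF} M. Bardi and M. Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.
\bibitem{Bassetto} M. Bassetto. Equilibrium and government commitment. \emph{J. Econom. Theory}, 124:79--105, 2005.
\bibitem{CDDL} R. Carmona, G. Dayan{\i}kl{\i}, F. Delarue and M. Lauri\`ere. From Nash equilibrium to social optimum and vice versa: a mean field perspective. arXiv:2312.10526, 2023.
\bibitem{DL} G. Dayan{\i}kl{\i} and M. Lauri\`ere. A machine learning method for Stackelberg mean field games. arXiv:2302.10440, 2023.
\bibitem{DFT} F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.}, 130:1000--1040, 2020.
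\bibitem{EMP} R. Elie, T. Mastrolia and D. Possama\"i. A tale of a principal and many, many agents. \emph{Math. Oper. Res.}, 44:440--467, 2019.
\bibitem{GLP} S. Govindan, R. Laraki and L. Pahl. On sustainable equilibria. arXiv:2005.14094, 2020.
\bibitem{Graber} P.~J. Graber. A ``trembling hand perfect'' equilibrium for a certain class of mean field games. arXiv:2506.11868, 2025.
\bibitem{GD} A. Granas and J. Dugundji. \emph{Fixed Point Theory}. Springer, 2003.
\bibitem{Hirsch} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{KLL} M.~V. Klibanov, J. Li and H. Liu. H\"older stability and uniqueness for the mean field games system via Carleman estimates. \emph{Stud. Appl. Math.}, 151, 2023.
\bibitem{KM} E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. \emph{Econometrica}, 54:1003--1037, 1986.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.
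\bibitem{LD} H. Liu and G. Dayan{\i}kl{\i}. Epidemic control using Stackelberg mean field game with budget constraint. arXiv:2609.19641, 2026.
\bibitem{Loisel} O. Loisel. The implementation of stabilization policy. \emph{Theor. Econ.}, 16:677--716, 2021.
\bibitem{Ver} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39:387--403, 1981.
\bibitem{WHH} L. Widmer, J. Huang and N. He. Steering no-regret agents in MFGs under model uncertainty. arXiv:2503.09309, 2025.
\end{thebibliography}

\end{document}
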